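# Closed-Loop PnP: ADMM Trained on Its Own States Converges to the Posterior Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoiser in plug-and-play ADMM (PnP-ADMM) receives solver states whose distribution depends on the denoiser itself. Cui et al. (2026) proposed learning from these states, and analyzed the method assuming Gaussian state errors and a Lipschitz correction. We prove that a good least-squares fit on the solver's own states can replace both assumptions. For every image distribution and every linear operator with Gaussian noise, such a fit forces the iteration to converge in mean-square residual and its error to approach the Bayes risk. The denoiser may be discontinuous. Up to an arbitrarily small increase of the noise level, the per-pixel rate depends on neither the prior nor the dimension. For arbitrary noise, and for operators hidden from the denoiser, the same condition makes the solver improve on every Lipschitz convex regularizer in the Bregman distance of that regularized objective. We also give a training rule that reaches the posterior mean without differentiating through the solver and, for denoising, without clean images. Finally, we identify the exact range of admissible ADMM penalties, and show that Tweedie's formula fails on the optimal states for every non-Gaussian prior.

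## 1 Introduction

Many restoration methods in scientific imaging alternate between a physical model and a learned denoiser. Let $X\in\mathbb R^d$ be the unknown image, and let
$$f(x)=\tfrac12\langle x,Hx\rangle-\langle h,x\rangle,\qquad H\succeq0,$$
be a quadratic data term built from an observation $Y$. With penalty $\rho>0$ and denoiser $D$, PnP-ADMM (Venkatakrishnan et al., 2013) iterates
$$A^{k+1}=\operatorname{prox}_{f/\rho}(V^k-U^k),\quad C^k=A^{k+1}+U^k,\quad V^{k+1}=D(C^k),\quad U^{k+1}=C^k-V^{k+1}.\tag{1}$$
We call $C^k$ the *state*. Analytical ADMM is the case $D=\mathcal T=\operatorname{prox}_{\Psi/\rho}$ for a convex regularizer $\Psi$.

Denoisers are usually trained on images with Gaussian noise, and states are not of this form. S³-PnP (Cui et al., 2026) responds by collecting a bank of states and learning a score correction from it. Its guarantee, however, models the banked states as clean images plus independent Gaussian noise. It also needs a contraction condition, and it compares the result only with the uncorrected solver.

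This leaves open what learning from solver states can achieve. The difficulty is circular, because changing the denoiser changes its training data. A solver could conceivably oscillate, destroy the information in its states, and still have the best possible denoiser *for those states*.

We show that this cannot happen when $\rho>\|H\|$. Our contributions are:

- **Convergence to the posterior mean.** In any linear Gaussian model, a small training gap on the solver's own bank implies a small fixed-point residual and nearly Bayes-optimal error. The bounds are dimension-free and use no regularity of $D$ (Theorem 1).
- **Improvement over analytical solvers.** With no assumption on the noise or on how the operator varies, one self-consistent solver improves on all Lipschitz convex regularizers at once (Theorem 2).
- **Globally convergent training.** Stochastic gradient descent on a linear correction head, with states treated as fixed data, reaches the posterior mean (Theorem 3). Section 4 shows what fails when each ingredient is removed.

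## 2 Related Work

**Convergence and Optimality of Plug-and-Play Methods.** Existing convergence theorems constrain the denoiser. It is assumed to be bounded (Chan et al., 2017), to have a Lipschitz residual (Ryu et al., 2019), to be an exact Gaussian MMSE denoiser (Park et al., 2023), or to be proximal by construction (Hurault et al., 2022; Pritchard & Parhi, 2026). Shrestha & Fu (2026) modify the states to suit a pretrained score. These results concern fixed or stationary points, which need not be Bayes-optimal. Message passing gives Gaussian states and can be Bayes-optimal for large random operators (Rangan et al., 2019), where layerwise training is also justified (Metzler et al., 2017). Gribonval (2011) and Gribonval & Machart (2013) showed that the posterior mean solves a penalized least-squares problem. Our comparison denoiser $D^\star$ is the proximal map of their penalty. What is new here is that *every* denoiser that fits its own states yields nearly the same reconstruction, for a fixed operator in finite dimension.

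**Learning from Self-Generated States.** Training on self-generated inputs, and its reduction to online learning, are due to Ross et al. (2011a,b). That reduction controls the loss on the induced inputs, but not how informative those inputs are. The retraining theory of Perdomo et al. (2020) needs weak feedback, which fails here (Section 4.2). Deep equilibrium reconstruction (Gilton et al., 2021) can be trained with Jacobian-free updates, which Fung et al. (2022) showed to be descent directions under contraction and conditioning assumptions. Our self-supervised targets are those of Pang et al. (2021). Theorem 2 resembles omniprediction (Gopalan et al., 2022) in deriving many guarantees from one calibration property. The proofs use the three-point inequality (Chen & Teboulle, 1993), the view of a solver as a feedback loop (Lessard et al., 2016), and the Wasserstein continuity of smoothed entropy (Polyanskiy & Wu, 2016).

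## 3 Method

### 3.1 Self-Consistent Denoisers on ADMM States

Write $\|x\|_Q^2=\langle x,Qx\rangle$ and $G=\rho I-H$. Throughout Section 3 we assume $G\succeq0$. We start (1) from any $V^0$, with $U^0=-\nabla f(V^0)/\rho$. For denoising, this includes the usual start $V^0=Y$, $U^0=0$. The denoiser is any measurable map. We assume only that $X$, $h$ and the $V^k$ are square-integrable.

**The state bank.** Run $K$ iterations, draw $k$ uniformly from $\{0,\dots,K-1\}$, and set $(C,V)=(C^k,V^{k+1})$. Expectations include this draw. The loss of a denoiser $D'$ on the bank generated by $D$ is $\mathcal L(D')=\mathbb E\|D'(C)-X\|^2$. Define
$$\delta=\mathcal L(D)-\inf_{D'}\mathcal L(D')=\mathbb E\|V-\mathbb E[X\mid C]\|^2,\qquad b=\frac\rho K\,\mathbb E\|V^0-X\|^2,\qquad \varepsilon=\rho\delta+b.$$
The *training gap* $\delta$ is the amount that refitting on the frozen bank would gain. We call $D$ *self-consistent* if $\delta=0$.

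The denoiser may also take $k$ as an input. One then conditions on $(k,C)$, and the proofs are unchanged. In that case $K$ successive exact regressions give $\delta=0$.

The first lemma describes dual feedback. Each state is the data vector plus a fixed multiple of a running average of past outputs.

**Lemma 1.** *Set $W^0=V^0$ and $W^{k+1}=(H+\rho I)^{-1}(HW^k+\rho V^{k+1})$. Then $\rho C^k=h+GW^k$. For every $z\in\mathbb R^d$,*
$$\sum_{k<K}\|W^k-z\|_G^2\le\sum_{k<K}\|V^{k+1}-z\|_G^2+\rho\|V^0-z\|^2.\tag{2}$$

All proofs are in Appendix A. We write $W=W^k$ for the sampled index.

**The Gaussian model.** Let $Y=\mathcal AX+\mathcal N(0,\Sigma)$, with $\mathcal A$ fixed and the noise independent of $X\sim\mu$. Put $H=\mathcal A^\top\Sigma^{-1}\mathcal A$, $h=\mathcal A^\top\Sigma^{-1}Y$ and $m=\mathbb E[X\mid Y]$, and assume $\rho>\|H\|$. The start $V^0$ may depend on $Y$ and on independent randomness. Define
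$$\Lambda(u)=\log\int e^{\langle u,x\rangle-\|x\|_H^2/2}\mu(dx),\qquad D^\star(c)=\arg\min_v\Big\{\Lambda^*(v)+\tfrac12\|v\|_G^2-\rho\langle c,v\rangle\Big\},$$
where $\Lambda^*$ is the convex conjugate. The map $D^\star$ sees only the sum $h+GW$. Nevertheless, it always improves on $W$.

**Lemma 2.** *The map $D^\star$ is $\rho/(\rho-\|H\|)$-Lipschitz. Almost surely, for every $w\in\mathbb R^d$, the point $P=D^\star((h+Gw)/\rho)$ satisfies*
$$\|P-m\|_G^2+\|w-P\|_G^2+2F(P)\le\|w-m\|_G^2,\tag{3}$$
*where $F(v)=\sup_u\{\langle u,v\rangle-\log\mathbb E[e^{\langle u,X\rangle}\mid Y]\}\ge0$.*

Together, these lemmas will show that a self-consistent state determines $h$ up to a small error. That error is not Gaussian, and the posterior mean can be very sensitive to it. The next lemma shows that any such error costs little more than a slight increase of the noise level.

**Lemma 3.** *Let $X\in\mathbb R^r$ be square-integrable, and let $Z\sim\mathcal N(0,I)$ be independent of $X$. Let $\mathcal M(s)$ be the minimum mean squared error of $X$ given $X+\sqrt s\,Z$. Let $Y'$ be any random vector, jointly distributed with $(X,Z)$, such that $\mathbb E\|Y'-X-Z\|^2\le e^2r$ with $0\le e\le1$. Then for all $\Delta\in(0,1]$,*
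$$\mathbb E\|X-\mathbb E[X\mid Y']\|^2\le\mathcal M(1+\Delta)+156\,er/\Delta .$$

**Convergence and reconstruction error.** Let $r\ge1$ be the rank of $H$. Let $c_H$ be the ratio of $\rho$ to the smallest nonzero eigenvalue of $H$. Let $\operatorname{mmse}(s)$ be the Bayes risk in $\|\cdot\|_H^2$ when the noise covariance is $s\Sigma$.

**Theorem 1.** *In the Gaussian model, the following hold for every prior and every denoiser.*

(i) **Convergence.** $\ \rho\,\mathbb E\|C^{k+1}-C^k\|^2\le6\varepsilon$.

(ii) **Bayes optimality.** *If $c_H\varepsilon\le r$, then for all $\Delta\in(0,1]$,*
$$\frac1r\,\mathbb E\|V-X\|_H^2\le\frac{\operatorname{mmse}(1+\Delta)}r+\frac{160}\Delta\sqrt{\frac{c_H\varepsilon}r}.\tag{4}$$
*In particular, for a fixed model, $\mathbb E\|V-m\|_H^2\to0$ as $\varepsilon\to0$.*

(iii) **Error in all directions.** *Suppose that $\log\mathbb E[e^{\langle u,X-m\rangle}\mid Y]\le\frac L2\|u\|^2_{G^{-1}}$ for all $u$, almost surely. Set $\gamma=\mathbb E\|V-X\|_G^2-\mathbb E\|D^\star(C)-X\|_G^2$. Then $\gamma\le\rho\delta$ and*
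$$\mathbb E\|V-m\|_G^2\le(1+L)\gamma+Lb.\tag{5}$$

For example, take denoising with unit noise variance, $\rho=2$ and $V^0=Y$. Then the last term of (4) is $320\,\Delta^{-1}\sqrt{\delta/d+1/K}$. It depends only on the training gap per pixel and the number of iterations.

Part (iii) also covers the null space of the operator. Its hypothesis holds with $L=\rho R^2$ when $\|X\|\le R$, by Hoeffding's lemma. It holds with $L=c_H$ for log-concave priors when $H\succ0$.

Part (iii) asks $D$ to compete with a single map, whose Lipschitz constant does not depend on the prior. This distinguishes the closed loop from direct regression on $Y$. For $X=\pm a$ with unit noise, the posterior mean $a\tanh(aY)$ has maximal slope $a^2$, while $D^\star$ is 2-Lipschitz at $\rho=2$.

**Arbitrary noise and varying operators.** Now let $(X,H,h,V^0)$ have any joint law with $H\preceq\rho I$. This allows stripes, impulses, random masks and observation-dependent weights. The denoiser is not told $H$.

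For a closed convex $\Psi$ with $\Psi(X)<\infty$, let $J=f+\Psi$. Assume that $J$ has a minimizer $A_{\rm off}$, the analytical reconstruction. We use the Bregman distance, the standard error measure in variational regularization (Burger & Osher, 2004):
$$B_J(X,v)=J(X)-J(v)-\langle j,X-v\rangle\ge\tfrac12\|X-v\|_H^2,\qquad j\in\partial J(v).$$
At $A_{\rm off}$ we take $j=0$. At $V$ we take $j=\nabla f(V)+g(V)$, for any Borel selection $g$ of $\partial\Psi$.

**Theorem 2.** *In this setting, the following hold for every denoiser.*

(i) **Error improvement.** *For every convex, $\ell$-Lipschitz $\Psi$,*
$$\mathbb EB_J(X,V)\le\mathbb EB_J(X,A_{\rm off})-\tfrac12\mathbb E\|V-A_{\rm off}\|_H^2+\tfrac b2+\sqrt\delta\,\big(\ell+\rho\|C-V\|_{L^2}\big).$$

(ii) **Limited capacity.** *For every closed convex $\Psi$, with $\mathcal T=\operatorname{prox}_{\Psi/\rho}$,*
$$\mathbb E\|V-X\|_H^2\le2\,\mathbb EB_J(X,A_{\rm off})+\rho\big(\mathcal L(D)-\mathcal L(\mathcal T)\big)+b.$$

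Up to $O(1/K)$, one self-consistent solver therefore improves on total variation, $\ell_1$ and nuclear-norm regularization, at every regularization strength. The comparison is in each objective's own Bregman distance.

Part (ii) transfers classical risk bounds to any network that beats $\mathcal T$ on the network's own bank. Suppose $f(x)=\frac12\|Y-\mathcal Ax\|^2$ up to a constant, with $Y=\mathcal AX+\xi$. Completing the square gives
$$2B_J(X,A_{\rm off})\le\|\xi-w\|^2\quad\text{whenever }\mathcal A^\top w\in\partial\Psi(X).$$

### 3.2 Self-Supervised Closed-Loop Training

**Targets without clean images.** Training needs only a target $T$ with $\mathbb E[T\mid X,H,h,V^0]=X$. Suppose we observe $Y_0=X+\mathcal N(0,\Sigma_0)$. Draw an independent $\epsilon\sim\mathcal N(0,\Sigma_0)$ and, following Pang et al. (2021), set
$$Y=Y_0+\alpha\epsilon,\qquad T=Y_0-\epsilon/\alpha.\tag{6}$$
The errors $Y-X$ and $T-X$ are jointly Gaussian and uncorrelated, hence independent. So $T$ is a valid target for the solver run on $Y$, with $\Sigma=(1+\alpha^2)\Sigma_0$.

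This target has the same form as the score-matching target of S³-PnP. The difference is that the artificial noise is added to the observation *before* the solver runs.

**The training rule.** Let $\mathcal T$ be an analytical update with bounded range, for example one that includes a box constraint. Set
$$D_\theta(c)=\mathcal T(c)+\Phi(c)\theta,\qquad\|\Phi(c)\|_{\rm op}\le1,$$
where $\theta$ lies in a separable Hilbert space. This covers the last layer of a network with normalized features, as well as kernel models. Fix a matrix $0\prec Q\preceq I$.

> **Algorithm 1: Closed-loop training**
>
> **Input:** $N\ge4$ instances with targets $T_n$. Set $\theta_1=0$ and $\eta=N^{-1/2}$.
>
> For $n=1,\dots,N$:
> 1. Run $K$ iterations of (1) on instance $n$ with $D_{\theta_n}$.
> 2. Output $V^{k+1}$ for a uniformly random $k<K$.
> 3. Set $\theta_{n+1}=\theta_n-\frac\eta K\sum_{k<K}\Phi(C^k)^*Q(V^{k+1}-T_n)$.

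Let $\overline{\mathbb E}$ also average over $n$, and let $\bar b$ be the corresponding average of $b$. Put
$$S(\theta)=\sup_c\|\mathcal T(c)\|+\|\theta\|+\max_n\|T_n\|_{L^2},\qquad \tau_N(\theta)=\frac{\|\theta\|^2+2S(\theta)^2}{\sqrt N}.$$

**Theorem 3.** *Suppose that the instances, with their square-integrable targets, are independent.*

(i) **Arbitrary instances.** *Let $Q=I$. For every closed convex $\Psi$ with $\operatorname{prox}_{\Psi/\rho}=D_\theta$ for some $\theta$,*
$$\overline{\mathbb E}\|V-X\|_H^2\le2\,\overline{\mathbb E}B_J(X,A_{\rm off})+\rho\,\tau_N(\theta)+\bar b.$$

(ii) **Global convergence.** *Let the instances be i.i.d. from the Gaussian model with $\|X\|\le R$. Let $Q=G/\rho$, and let $L$ be as in Theorem 1(iii). If $D^\star=D_\theta$ for some $\theta$, then*
$$\overline{\mathbb E}\|V-m\|_G^2\le(1+L)\rho\,\tau_N(\theta)+Lb.$$
*If instead the maps $\Phi(\cdot)\theta$ approximate every compactly supported continuous map uniformly on $\mathbb R^d$, then for every such prior,*
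$$\limsup_{N\to\infty}\overline{\mathbb E}\|V-m\|_G^2\le Lb=O(1/K).$$

The Gaussian kernel has this approximation property (Sriperumbudur et al., 2011). With the targets (6), letting $N\to\infty$, then $K\to\infty$, then $\alpha\to0$ attains the Bayes risk of $Y_0$ from noisy images alone. The errors are measured on the images being processed, so the guarantee applies to test-time training.

## 4 Ablations in Exactly Solvable Settings

### 4.1 The Penalty and the State Score

An *equilibrium* is a pair $(C,V)$ of measurable functions of $Y$ with $V=D(C)$ and $\nabla f(V)=\rho(V-C)$. It is self-consistent if $V=\mathbb E[X\mid C]$.

**Proposition 1.** *Consider the Gaussian model with any $\rho>0$. Every self-consistent equilibrium has $V=m$. Such an equilibrium exists for every prior if and only if $\rho\ge\|H\|$.*

S³-PnP estimates the clean image by applying Tweedie's formula to the law of the states. The next result shows that this formula is wrong at the optimal equilibrium, whatever its coefficient.

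**Proposition 2.** *Let $0\prec H\prec\rho I$, and let $p_C$ be the density of the equilibrium state $C=(h+Gm)/\rho$. If $\mathbb E[X\mid C]=C+\kappa\nabla\log p_C(C)$ almost surely for some $\kappa>0$, then $X$ is Gaussian, possibly degenerate.*

### 4.2 Training on Another Solver's States

Let $d=1$, $X\sim\mathcal N(0,1)$, $H=1$ and $\rho=6$, so that $m=Y/2$. The denoiser $D(c)=\theta c$ has equilibrium state $Y/(6-5\theta)$. The best denoiser on these states has slope $(6-5\theta)/2$.

The analytical solver with $\Psi(x)=\frac32x^2$ has $\theta=2/3$. Perfect supervised training on its equilibrium states therefore gives $\theta=4/3$. By Lemma 1, the new solver obeys
$$W^{k+1}+2Y=\tfrac{23}{21}(W^k+2Y),$$
so it diverges from $V^0=Y$. Repeated refitting does not help, since the refitting map has slope $-5/2$ at its fixed point $\theta=6/7$.

### 4.3 The Slack in the Noise Level

No dimension-free version of (4) holds with $\operatorname{mmse}(1)$ on the right. Take $H=I$ and $\rho=2$. Let $X$ be uniform on a capacity-achieving code for unit noise, with codewords of norm $\sqrt d$.

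As $d\to\infty$, reliable decoding gives $\operatorname{mmse}(1)/d\to0$. For each $s>1$, $\operatorname{mmse}(s)/d\to s/(1+s)$, the risk of the best scalar multiple of the observation. This known fact (Peleg et al., 2007) follows from the I-MMSE identity.

Fix $K$ and start from $V^0=Y+\zeta$, with independent $\zeta\sim\mathcal N(0,I)$. At each iteration, let the denoiser be the best scalar multiple of the state. By Lemma 1, each state equals $a_kY+a_k'\zeta$ with $a_k,a_k'>0$ independent of $d$. Each state is thus a Gaussian observation of $X$ with noise variance above one. Hence $\delta/d\to0$ and $b/d=4/K$, yet the error per pixel is at least $1/2$.

## 5 Conclusion

When $\rho>\|H\|$, fitting a denoiser to its own ADMM states is enough for convergence and Bayes optimality in linear Gaussian models. Under arbitrary noise, it is enough to improve on convex regularization in Bregman distance. For methods such as S³-PnP, the results suggest two changes: keep refreshing the bank during training, and add the artificial noise before the solver.

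The results have limits. They concern quadratic data terms, and Theorem 1 concerns one fixed operator. Theorems 1 and 2 apply to any architecture, but we prove that training succeeds only for a linear head, and no experiments were run. The targets (6) require known Gaussian noise and a fully observed image.

## A Proofs

### A.1 Proof of Lemma 1

**Eliminate the dual variable.** The choice of $U^0$ gives $A^1=V^0$, so $\rho C^0=h+GV^0$. Solving the data update in (1) gives
$$(H+\rho I)C^{k+1}=h+HC^k+GV^{k+1}.$$
Suppose $\rho C^k=h+GW^k$. Since $G$ and $H$ commute,
$$(H+\rho I)\rho C^{k+1}=(H+\rho I)h+G(HW^k+\rho V^{k+1}).$$
The first claim follows by induction.

**Bound the feedback.** On an eigenvector of $H$ with eigenvalue $\lambda\in[0,\rho]$, the recursion is $w^+=(1-s)w+sv$ with $s=\rho/(\rho+\lambda)$. By convexity,
$$(w^+-z)^2\le(1-s)(w-z)^2+s(v-z)^2.$$
Multiply by $(\rho-\lambda)/s=\rho-\lambda^2/\rho$ and sum over eigenvectors. With $M=\rho I-H^2/\rho$, this gives
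$$\|W^{k+1}-z\|_M^2\le\|W^k-z\|_M^2-\|W^k-z\|_G^2+\|V^{k+1}-z\|_G^2.$$
Summing over $k$ and using $0\preceq M\preceq\rho I$ proves (2). ∎

### A.2 Proof of Lemma 2

The function $\Lambda$ is convex and never $-\infty$. It is lower semicontinuous by Fatou's lemma. It is finite on the range of $H$, which contains $h$. Hence $\Lambda^*$ is closed, proper and convex. The objective defining $D^\star$ is $(\rho-\|H\|)$-strongly convex, which gives existence, uniqueness and the Lipschitz bound.

By Bayes' rule, $\log\mathbb E[e^{\langle u,X\rangle}\mid Y]=\Lambda(h+u)-\Lambda(h)$. Therefore
$$F(v)=\Lambda^*(v)-\langle h,v\rangle+\Lambda(h).$$
Taking $u=0$ shows $F\ge0$, and Jensen's inequality shows $F(m)=0$.

The optimality condition for $P$ is $h+Gw-GP\in\partial\Lambda^*(P)$, that is, $G(w-P)\in\partial F(P)$. Thus $\langle G(w-P),P-m\rangle\ge F(P)$. Expanding $\|(w-P)+(P-m)\|_G^2$ gives (3). ∎

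### A.3 Proof of Lemma 3

Let $M'$ be the left side of the claim, and put $Y=X+Z$. Since $M'\le(1+e)^2r\le4r$, we may assume $e\le\Delta$. We may also assume $M'>\mathcal M(1+\Delta)$.

Take an independent $Z'\sim\mathcal N(0,I)$. For $t>0$ set
$$Y_t=Y+\sqrt t\,Z',\qquad Y'_t=Y'+\sqrt t\,Z',\qquad N_t=Y'_t-X.$$
Write $\mathcal H$ for differential entropy and $\mathcal I$ for Fisher information. We use de Bruijn's identity: for square-integrable $B$ independent of $Z'$,
$$\tfrac d{dt}\mathcal H(B+\sqrt t\,Z')=\tfrac12\mathcal I(B+\sqrt t\,Z').$$
The right side is nonincreasing in $t$. The identity also holds conditionally on $X$.

**The smoothed error has a nearly Gaussian score.** Let $\xi_t=\mathbb E[Z'\mid Y'_t,X]/\sqrt t$. This is minus the score of $Y'_t$ given $X$, and $\mathbb E\langle\xi_t,N_t\rangle=r$. Define
$$R(t)=\mathbb E\|\xi_t-N_t/(1+t)\|^2.$$
Let $\mathcal K(t)$ be the relative entropy of the law of $Y'_t$ given $X$ with respect to $\mathcal N(X,(1+t)I)$, averaged over $X$. Explicitly,
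$$\mathcal K(t)=-\mathcal H(Y'_t\mid X)+\frac r2\log\big(2\pi(1+t)\big)+\frac{\mathbb E\|N_t\|^2}{2(1+t)}.$$
Differentiating gives $\mathcal K'(t)=-R(t)/2$.

Given $X$, the two laws are mixtures of $\mathcal N(Y',tI)$ and $\mathcal N(Y,tI)$. Joint convexity of relative entropy therefore gives $0\le\mathcal K(t)\le e^2r/(2t)$. So the average $\bar R$ of $R$ over $[\Delta/2,\Delta]$ satisfies
$$\bar R\le4e^2r/\Delta^2.\tag{7}$$

**Relate the estimation error to Fisher information.** The score of $Y'_t$ is $-\mathbb E[\xi_t\mid Y'_t]$. By the triangle inequality,
$$\sqrt{\mathcal I(Y'_t)}\le\sqrt{R(t)}+\frac{\|\mathbb E[N_t\mid Y'_t]\|_{L^2}}{1+t}.\tag{8}$$
The error of estimating $N_t$ from $Y'_t$ equals that of estimating $X$, which is at least $M'$. Hence
$$\|\mathbb E[N_t\mid Y'_t]\|_{L^2}^2\le\mathbb E\|N_t\|^2-M'\le(1+t+3e)r-M'.$$
In particular, the last term of (8) is at most $2\sqrt r$.

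For the unperturbed observation, Tweedie's formula gives
$$\mathcal I(Y_t)=\frac{(1+t)r-\mathcal M(1+t)}{(1+t)^2}.$$
Square (8), subtract, and use that $\mathcal M$ is nondecreasing. For $t\le\Delta$ we obtain
$$\tfrac14\big(M'-\mathcal M(1+\Delta)\big)\le\mathcal I(Y_t)-\mathcal I(Y'_t)+3er+R(t)+4\sqrt{rR(t)}.\tag{9}$$

**Compare the entropies.** Suppose the density $p$ of $B$ is a convolution with $\mathcal N(0,sI)$. Then $\nabla^2\log p\succeq-I/s$. For any coupled $B'$, Gibbs' inequality and Taylor's theorem give
$$\mathcal H(B')\le-\mathbb E\log p(B')\le\mathcal H(B)+\sqrt{\mathcal I(B)}\,\|B'-B\|_{L^2}+\frac{\mathbb E\|B'-B\|^2}{2s}.$$
We have $\mathcal I(Y_{\Delta/2})\le r$. Applying (8) at a point where $R(t)\le\bar R\le4r$, and using monotonicity, gives $\mathcal I(Y'_\Delta)\le16r$. Therefore
$$\mathcal H(Y'_{\Delta/2})-\mathcal H(Y_{\Delta/2})\le\tfrac32er,\qquad\mathcal H(Y_\Delta)-\mathcal H(Y'_\Delta)\le\tfrac92er.$$
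By de Bruijn's identity, the average of $\mathcal I(Y_t)-\mathcal I(Y'_t)$ over $[\Delta/2,\Delta]$ is at most $24er/\Delta$.

Now average (9) over this interval. By (7) and Jensen's inequality, its right side averages to at most $(24+3+4+8)er/\Delta$. Multiplying by four proves the lemma. ∎

### A.4 Proof of Theorem 1

**Close the loop.** Put $P=D^\star(C)$ and $\bar V=\mathbb E[X\mid C]$. Define
$$v=\mathbb E\|V-m\|_G^2,\qquad w=\mathbb E\|W-m\|_G^2,\qquad p=\mathbb E\|P-m\|_G^2.$$
The iterates depend only on $Y$ and independent randomness, so they are orthogonal to $X-m$. Likewise, $V$ and $P$ are orthogonal to $X-\bar V$. Hence
$$\gamma=v-p=\mathbb E\|V-\bar V\|_G^2-\mathbb E\|P-\bar V\|_G^2\le\rho\delta-\mathbb E\|P-\bar V\|_G^2.\tag{10}$$
Apply (2) with $z=m$, and note that $\mathbb E\|V^0-m\|^2\le\mathbb E\|V^0-X\|^2$. This gives $w\le v+b$. Since $\rho C=h+GW$, Lemma 2 gives $p+\mathbb E\|W-P\|_G^2\le w$. Combining these with (10),
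$$\mathbb E\|W-P\|_G^2+\mathbb E\|P-\bar V\|_G^2\le\varepsilon.\tag{11}$$

**Convergence.** Write $V-W=(V-\bar V)+(\bar V-P)+(P-W)$. By (11),
$$\mathbb E\|V-W\|_G^2\le(1+\sqrt2)^2\varepsilon\le6\varepsilon.$$
Lemma 1 gives $C^{k+1}-C^k=G(H+\rho I)^{-1}(V^{k+1}-W^k)$. Therefore $\rho\|C^{k+1}-C^k\|^2\le\|V^{k+1}-W^k\|_G^2$, which proves (i).

**Bayes optimality.** Let $H^{-1/2}$ denote the pseudoinverse of $H^{1/2}$. On the $r$-dimensional range of $H$, we have $H^{-1/2}h=H^{1/2}X+Z$, with $Z$ standard Gaussian and independent of $X$. Define
$$Y'=H^{-1/2}\big(\rho C-GD^\star(C)\big)=H^{-1/2}h+H^{-1/2}G(W-P).$$
This is a function of the state alone. By (11), $\mathbb E\|Y'-H^{-1/2}h\|^2\le c_H\varepsilon$.

Apply Lemma 3 to $H^{1/2}X$ with $e^2=c_H\varepsilon/r$. Since $\bar V$ is the best estimate based on $C$,
$$\mathbb E\|\bar V-X\|_H^2\le\operatorname{mmse}(1+\Delta)+156\sqrt{c_H\varepsilon r}/\Delta.$$
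Replacing $\bar V$ by $V$ adds $\mathbb E\|V-\bar V\|_H^2\le\varepsilon\le\sqrt{c_H\varepsilon r}$. This proves (4).

Finally, $\mathbb E\|V-m\|_H^2=\mathbb E\|V-X\|_H^2-\operatorname{mmse}(1)$. Since $\operatorname{mmse}$ is continuous, letting $\varepsilon\to0$ and then $\Delta\to0$ completes (ii).

**Error in all directions.** The hypothesis of (iii) gives $F(P)\ge\|P-m\|_G^2/(2L)$. Then (3) yields $p\le\frac L{1+L}w$. Hence
$$v=\gamma+p\le\gamma+\frac L{1+L}(v+b),$$
which rearranges to (5). ∎

### A.5 Proof of Theorem 2

Lemma 1 holds for each realization, so it applies to random $H$. Taking $z=X$ gives
$$\mathbb E\|W-X\|_G^2\le\mathbb E\|V-X\|_G^2+b.\tag{12}$$
The identity $\rho C=h+GW$ also gives, for every $x$,
$$\nabla f(x)+\rho(C-x)=G(W-x).\tag{13}$$

**Error improvement.** Use (13) at $x=V$ in the definition of $B_J$:
$$B_J(X,V)=J(X)-J(V)-\langle G(W-V),X-V\rangle-\langle g(V)-\rho(C-V),X-V\rangle.$$
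We bound the three parts in turn.

First, since $A_{\rm off}$ minimizes $J$,
$$J(X)-J(V)\le B_J(X,A_{\rm off})-\tfrac12\|V-A_{\rm off}\|_H^2.$$
Second,
$$-2\langle G(W-V),X-V\rangle\le\|W-X\|_G^2-\|V-X\|_G^2,$$
and the right side has mean at most $b$ by (12).

Third, $g(V)-\rho(C-V)$ is a function of the state. Under the expectation we may therefore replace $X$ by $\mathbb E[X\mid C]$ in the last inner product. Cauchy–Schwarz bounds its mean by $\sqrt\delta\,(\ell+\rho\|C-V\|_{L^2})$ in absolute value. This proves (i).

**Limited capacity.** Let $P=\mathcal T(C)$, so that $\rho(C-P)\in\partial\Psi(P)$. By (13), $G(W-P)\in\partial J(P)$. Therefore
$$
\begin{aligned}
2B_J(X,A_{\rm off})&\ge2\big(J(X)-J(P)\big)\\
&\ge2\langle G(W-P),X-P\rangle+\|X-P\|_H^2\\
&\ge\rho\|X-P\|^2-\|W-X\|_G^2.
\end{aligned}
$$
Take expectations and use (12). Substituting $\mathbb E\|V-X\|_G^2=\rho\mathcal L(D)-\mathbb E\|V-X\|_H^2$ gives (ii). ∎

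### A.6 Proof of Theorem 3

**Bound the loss on the generated states.** This step is the standard analysis of online least squares (Cesa-Bianchi et al., 1996). Fix $\theta$. In round $n$, put $P=D_\theta(C)$ and let $[\cdot]$ denote the average over $k$. The update direction $g_n=[\Phi(C)^*Q(V-T_n)]$ satisfies
$$2\langle g_n,\theta_n-\theta\rangle=\big[\|V-T_n\|_Q^2-\|P-T_n\|_Q^2+\|V-P\|_Q^2\big],$$
$$\|g_n\|^2\le2\big[\|V-P\|_Q^2+\|P-T_n\|_Q^2\big].$$
Since $\eta\le1/2$, it follows that
$$\|\theta_{n+1}-\theta\|^2\le\|\theta_n-\theta\|^2-\eta\big[\|V-T_n\|_Q^2-\|P-T_n\|_Q^2\big]+2\eta^2\big[\|P-T_n\|_Q^2\big].$$
All terms are integrable, by induction on $n$. The difference of losses is affine in $T_n$, so $T_n$ can be replaced by $X_n$ in its expectation. Summing over $n$ gives
$$\overline{\mathbb E}\|V-X\|_Q^2-\overline{\mathbb E}\|D_\theta(C)-X\|_Q^2\le\tau_N(\theta).\tag{14}$$

The parameter $\theta_n$ is independent of instance $n$. Apply Theorem 2(ii) or (5) conditionally on $\theta_n$, and average over $n$. Together with (14), this proves (i) and the first bound in (ii).

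**Approximate the comparison denoiser.** The map $D^\star$ takes values in the domain of $\Lambda^*$, which lies in the ball of radius $R$. Let $\chi_a:\mathbb R^d\to[0,1]$ be continuous, compactly supported, and equal to one on $\{\|c\|\le a\}$. Given $\zeta\in(0,1)$, choose $\theta$ so that $\Phi(\cdot)\theta$ is uniformly within $\zeta$ of $\chi_a(D^\star-\mathcal T)$.

Write $\bar v=\overline{\mathbb E}\|V-m\|_G^2<\infty$, and let $\bar\gamma$ be the average of $\gamma$. The constants $c_1,c_2$ below do not depend on $N$, $a$ or $\zeta$. Since $X$, $D^\star$ and $D_\theta$ are bounded by such a constant, (14) gives
$$\bar\gamma\le\rho\,\tau_N(\theta)+c_1\big(\zeta+a^{-2}\,\overline{\mathbb E}\|C\|^2\big).$$
From $\rho C=h+GW$ and $w\le v+b$, we get $\overline{\mathbb E}\|C\|^2\le c_2(1+\bar v)$. Inequality (5) now yields
$$\bar v\le Lb+(1+L)\big(\rho\,\tau_N(\theta)+c_1\zeta+c_1c_2a^{-2}(1+\bar v)\big).$$
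For large $a$, the term in $\bar v$ on the right can be absorbed. Let $N\to\infty$, then $\zeta\to0$, then $a\to\infty$. ∎

### A.7 Proof of Proposition 1

**Equilibrium states are sufficient.** The equilibrium equation reads $h=\rho C-GD(C)$. So $h$, and hence $m=m(h)$, is a function of $C$. Since $C$ is a function of $Y$, we get $\mathbb E[X\mid C]=m$.

**Existence for $\rho\ge\|H\|$.** By Jensen's inequality, $m(h)\in\partial\Lambda(h)$, so $m$ is monotone. Suppose $h_1+Gm_1=h_2+Gm_2$, where $m_i=m(h_i)$. Then
$$\langle h_1-h_2,m_1-m_2\rangle+\|m_1-m_2\|_G^2=0.$$
Both terms are nonnegative, so $G(m_1-m_2)=0$ and $h_1=h_2$. The Borel map $h\mapsto(h+Gm(h))/\rho$ is thus injective, and has a Borel inverse on its image. Composing this inverse with $m$ gives the required denoiser.

**Nonexistence for $\rho<\|H\|$.** Let $u$ be a unit eigenvector of $H$ with eigenvalue $\lambda>\rho$. Take $X=\pm au$ with equal probabilities, where $(\lambda-\rho)a^2>1$. Put $s=\langle h,u\rangle$, so that $m=a\tanh(as)u$. A self-consistent equilibrium must have
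$$\langle\rho C,u\rangle=\phi(s):=s-(\lambda-\rho)a\tanh(as).$$
The other components of $C$ are independent of $s$.

Now $\phi(0)=0$, $\phi'(0)<0$, $\phi(+\infty)=+\infty$, and $\phi$ is analytic. So two disjoint intervals are mapped diffeomorphically onto the same interval. Since $s$ has a positive density, it is not almost surely a function of $C$. This contradicts the first step. ∎

### A.8 Proof of Proposition 2

**Describe the state map.** Replace $Y$ by the sufficient statistic $H^{-1}h=X+\mathcal N(0,H^{-1})$, and let $s=\nabla\log p_Y$. Tweedie's formula for $Y$ gives $m=Y+H^{-1}s(Y)$. With $\Theta=H^{-1}-I/\rho\succ0$, we obtain
$$C=Y+\Theta s(Y),\qquad m-C=s(Y)/\rho.$$
Also $\nabla s=H\operatorname{Cov}(X\mid Y)H-H$, which is integrable. The Jacobian $\partial C/\partial Y$ is similar to the symmetric matrix
$$B=I+\Theta^{1/2}\,\nabla s\,\Theta^{1/2}\succeq H/\rho\succ0.$$
After rescaling both variables by $\Theta^{-1/2}$, the map $Y\mapsto C$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism with Lipschitz inverse.

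**Integrate by parts in both variables.** The hypothesis says that the score of $C$ is $s_C(C)=\lambda s(Y)$, with $\lambda=1/(\rho\kappa)$. In particular, both scores are square-integrable.

Stein's identity $\mathbb E[g\,s^\top]=-\mathbb E\nabla g$ holds for smooth $g\in L^2$ with integrable Jacobian. Apply it to $Y$ and to $C$, each regarded as a function of either variable:
$$\mathbb E\frac{\partial C}{\partial Y}=-\mathbb E[Cs^\top]=-\frac1\lambda\mathbb E[Cs_C^\top]=\frac I\lambda,\qquad
\mathbb E\frac{\partial Y}{\partial C}=-\mathbb E[Ys_C^\top]=-\lambda\,\mathbb E[Ys^\top]=\lambda I.$$
Taking traces gives $\mathbb E\operatorname{tr}\big(\lambda B+(\lambda B)^{-1}-2I\big)=0$.

For $x>0$ we have $x+x^{-1}\ge2$, with equality only at $x=1$. Hence $\lambda B=I$ almost surely, and everywhere by continuity. So $\nabla s$ is constant and $Y$ is Gaussian. Dividing its characteristic function by that of the noise shows that $X$ is Gaussian. ∎
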